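# Strong Convergence with Rates for Pi-Sigma Networks with Smoothing Elastic Net Regularization and General $C^2$ Activations

Claude

*Autonomous unpublished manuscript*

**Abstract:** The known strong convergence theorem for batch gradient training of pi-sigma networks with smoothing elastic net regularization assumes bounded weights and finitely many stationary points, and it gives no rate. Łojasiewicz theory removes the finiteness assumption for analytic or definable activations. This paper treats general $C^2$ activations. For almost every training set, all stationary points are nondegenerate and the weights converge linearly. For a sufficiently small learning rate and almost every initial value, the limit is a strict local minimizer. For arbitrary inputs and almost every target vector, the same convergence conclusions hold once the smoothing parameter is small, and thresholding identifies the exact support of a stationary point of the unsmoothed error. If the derivative of the activation has no zero, then for arbitrary inputs, arbitrary smoothing and almost every target vector, the weights converge at an explicit polynomial rate whose exponent depends only on the size of the network. A $C^\infty$ counterexample shows that the exceptional targets cannot be dispensed with.

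**Keywords:** Convergence, Batch gradient method, Smoothing elastic net regularization, Pi-sigma neural networks, Łojasiewicz inequality.

## 1. Introduction

A pi-sigma neural network (PSNN), introduced by Shin and Ghosh [2], applies an activation function to a product of linear forms in the input. The elastic net of Zou and Hastie [3] combines a quadratic penalty with an $L_1$ penalty, which makes it suitable for pruning. To allow gradient training, the absolute value is commonly replaced near zero by a polynomial [1, 4].

Mohamed [1] studied the resulting batch gradient method with smoothing elastic net regularization (BGSENR). Theorem 1 of [1] gives monotonicity of the error and convergence of its gradient to zero, provided the summation units stay bounded during training. It gives convergence of the weights if, in addition, they remain in a compact set containing finitely many stationary points. Fan et al. [5] later treated boundedness and convergence for an online method with a smoothed lasso-type penalty.

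Two general theories go further. The first rests on the Kurdyka–Łojasiewicz inequality [6–9]. It yields convergence of bounded descent sequences when the error is analytic or definable in an o-minimal structure. Its rates involve an exponent that must be determined separately; see [10] for recent calculus rules. Smoothness-based guarantees for networks, such as [11], concern approximate stationarity.

The second theory obtains nondegeneracy by perturbation. Drusvyatskiy, Ioffe and Lewis [12] add a generic linear function of all the variables to a semialgebraic problem. Bottman, Cooper and Lerario [13] give each weight its own generic penalty coefficient. Closest to our setting, Benning and Dereich [14] randomize the target function of a shallow analytic network. They obtain nondegeneracy on the set of efficient parameters, under independence conditions on the support of the inputs.

We keep the penalty and the algorithm of [1] unchanged. We require neither definability of the activation nor any relation between the numbers of samples and weights, and we exclude no part of the weight space. The proofs rest on two observations which, to our knowledge, are new.

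- In suitable multipliers, the stationarity equations of a PSNN split into one system for each summation unit. For the unsmoothed penalty, and for the smoothed penalty with almost all inputs, each system has finitely many complex solutions for *every* value of the multipliers. This leads to linear convergence.
- For almost all targets, the error of a possibly non-definable activation with nonvanishing derivative inherits a Łojasiewicz inequality from a piecewise polynomial. This gives a rate even if stationary points are degenerate.

Section 2 describes the algorithm and Section 3 states the results. Section 4 gives examples, Section 5 contains the proofs, and Section 6 concludes.

## 2. BGSENR

The network has $p$ inputs and $n$ summation units. Its weight vector is $w=(w_1,\dots,w_n)\in\mathbb R^N$, where $w_j\in\mathbb R^p$ and $N=np$. The training set consists of inputs $x^1,\dots,x^L\in\mathbb R^p$ and a target vector $O=(O^1,\dots,O^L)$. For an activation $g$, put

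$$u_{jl}=w_j\cdot x^l,\qquad \Theta_l(w)=\prod_{j=1}^n u_{jl},\qquad D(w)=\frac12\sum_{l=1}^L\big(O^l-g(\Theta_l(w))\big)^2. \tag{1}$$

Let $f_0(t)=|t|$, and for $\gamma>0$ let

$$f_\gamma(t)=\begin{cases}|t|,&|t|\ge\gamma,\\[1mm] -\dfrac{t^4}{8\gamma^3}+\dfrac{3t^2}{4\gamma}+\dfrac{3\gamma}{8},&|t|<\gamma.\end{cases} \tag{2}$$

Fix $\lambda_1,\lambda_2>0$. The regularized error is

$$E_\gamma=D+R_\gamma,\qquad R_\gamma(w)=\sum_{j,i}h_\gamma(w_{ji}),\qquad h_\gamma(t)=\lambda_1t^2+\lambda_2f_\gamma(t). \tag{3}$$

For $\gamma>0$ we write $E=E_\gamma$. BGSENR is the iteration

$$w^{m+1}=w^m-\eta\nabla E(w^m),\qquad m=0,1,2,\dots \tag{4}$$

**Remark 1.** For $\gamma>0$, the function $h_\gamma$ is $C^2$ and $2\lambda_1\le h_\gamma''\le2\lambda_1+3\lambda_2/(2\gamma)$. Hence $\psi_\gamma=(h_\gamma')^{-1}$ is a semialgebraic $C^1$ diffeomorphism. Its counterpart for $\gamma=0$ is
$$\psi_0(c)=\operatorname{sign}(c)\,(|c|-\lambda_2)_+/(2\lambda_1).$$
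Applying these functions coordinatewise, define

$$\Phi_\gamma(c)=c+\nabla D(\psi_\gamma(c)),\qquad c\in\mathbb R^N. \tag{5}$$

The stationary points of $E_\gamma$ are exactly the points $\psi_\gamma(c)$ with $\Phi_\gamma(c)=0$. For $\gamma=0$, stationarity means $-\nabla D(w)\in\partial R_0(w)$.

We call $c$ *tied* if $\gamma=0$ and some $|c_{ji}|=\lambda_2$. At untied points, put $\Psi=\operatorname{diag}(\psi_\gamma'(c_{ji}))$. For $\gamma>0$ and $w=\psi_\gamma(c)$, the Jacobian of $\Phi_\gamma$ is

$$\Phi_\gamma'(c)=\nabla^2E(w)\,\Psi. \tag{6}$$

## 3. Main Results

Fix any $\rho>0$ and set

$$r^2=\frac1{\lambda_1}\Big(\max_{\|w\|\le\rho}D(w)+\lambda_1\rho^2+\lambda_2\sqrt N\rho\Big),$$

$$K=2\lambda_1+\frac{3\lambda_2}{2\gamma}+\max_{\|w\|\le r}\|\nabla^2D(w)\|,\qquad \sigma=\eta\Big(1-\frac{\eta K}2\Big).$$

These constants are determined before training, and $r$ does not depend on $\gamma$.

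**Assumption 1.** $g\in C^2(\mathbb R)$.

**Assumption 2.** $\|w^0\|\le\rho$ and $0<\eta<2/K$.

The dot product on $\mathbb C^p$ is always bilinear. For $\omega\in\mathbb C^p$ and $B\subset\{1,\dots,p\}$, let $\omega_B^3$ have entries $\omega_i^3$ on $B$ and zero elsewhere. We call the inputs **regular** if there are no $\omega$, $B$ and complex subspace $V$ spanned by some of the inputs such that

$$\omega\cdot V=0,\qquad 0\ne\omega_B^3\in V. \tag{7}$$

Almost all input families are regular, even when one coordinate is fixed as a nonzero bias (Lemma 1).

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\{w^m\}$ be generated by (4). Then:*

I. *$\|w^m\|\le r$ and $E(w^{m+1})\le E(w^m)-\sigma\|\nabla E(w^m)\|^2$ for all $m$.*

II. *$E(w^m)$ converges to some $E^*\ge0$.*

III. *$\sum_m\|\nabla E(w^m)\|^2\le E(w^0)/\sigma$. In particular, $\nabla E(w^m)\to0$.*

*There is also a Lebesgue null set $\mathcal N\subset\mathbb R^L$, independent of $\rho$, $\eta$ and $w^0$, such that the following hold for $O\notin\mathcal N$.*

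IV. *If the inputs are regular, every stationary point of $E$ has an invertible Hessian. The weights converge to a stationary point $w^*$, and*
$$\|w^m-w^*\|=O\big((1-\mu\sigma)^{m/2}\big), \tag{8}$$
*where $\mu\in(0,K]$ does not depend on $\eta$ or $w^0$. If $\eta<1/K$, then for almost every $w^0$ the Hessian at $w^*$ is positive definite.*

V. *If $g'$ has no zero, then for arbitrary inputs $\sum_m\|w^{m+1}-w^m\|<\infty$. The weights converge to a stationary point $w^*$, and*
$$\|w^m-w^*\|=O\big(m^{-1/(\kappa-2)}\big),\qquad E(w^m)-E^*=O\big(m^{-\kappa/(\kappa-2)}\big), \tag{9}$$
*where $\kappa=d(3d-3)^{N-1}$ and $d=2\max\{n,4\}$.*

For small smoothing parameters, neither regularity nor a condition on $g'$ is needed.

**Theorem 2.** *Let Assumption 1 hold and let the inputs be arbitrary. For almost every $O$ and every $\rho>0$, there are $\gamma_0,\mu,C_0>0$ such that the following hold whenever $0<\gamma<\gamma_0$ and Assumption 2 is satisfied.*

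I. *$E_\gamma$ has finitely many stationary points in $\|w\|\le r$. At each of them, all Hessian eigenvalues have modulus at least $\mu$. The weights converge to one of these points, $w^*$, at the rate (8).*

II. *There is a stationary point $\hat w$ of the unsmoothed error $E_0$ with $\|w^*-\hat w\|\le C_0\gamma$. For all large $m$,*
$$|w^m_{ji}|<\gamma\iff\hat w_{ji}=0.$$

III. *If $\eta<1/K$, then for almost every $w^0$ the points $w^*$ and $\hat w$ are strict local minimizers of $E_\gamma$ and $E_0$, respectively.*

The null set in Theorem 1 is necessary, even for convergence without a rate.

**Theorem 3.** *Let $p=4$, $n\ge1$ and $\lambda_1,\lambda_2,\gamma>0$. There are regular inputs and constants $\rho,\eta_0>0$ with the following property. For every $\eta\in(0,\eta_0)$, there exist targets, an initial value with $\|w^0\|\le\rho$, and a $C^\infty$ activation with $g'>0$ and $g,g',g''$ bounded, such that $\eta<1/K$ and the accumulation points of (4) form a segment of positive length.*

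**Remark 2.** Statements I–III of Theorem 1 follow from the usual descent argument. The new results are IV, V and Theorems 2 and 3. The convergence and rate assertions in IV and V use only boundedness and a descent inequality with some $\sigma>0$. They therefore apply to every run having those two properties, however its learning rate was chosen.

## 4. Examples

The following examples illustrate the hypotheses. No numerical experiments are reported.

### 4.1. Example 1

Consider approximation of a function of one variable with a bias, so that $p=2$. In (7), the space $V$ would have to be a line with a real generator, so $\omega$ would be a multiple of a real vector. But (7) implies $\sum_{i\in B}\omega_i^4=0$ with $\omega_B\neq0$, which is then impossible. Thus all inputs in $\mathbb R^2$ are regular.

### 4.2. Example 2

An input family containing $(1,1,1)$ is not regular: take $B=\{1,2,3\}$ and $\omega=(1,e^{2\pi i/3},e^{4\pi i/3})$. Such Boolean inputs are covered by Theorem 1(V) and Theorem 2. For any prescribed targets, these results apply with probability one after an arbitrarily small absolutely continuous perturbation of the targets.

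### 4.3. Example 3

Add to the logistic function a small, compactly supported $C^2$ function whose second derivative is nowhere differentiable on an interval. The resulting activation satisfies the activation hypothesis of [1] and has $g'>0$, so Theorems 1 and 2 apply. It is not definable in any o-minimal structure, since definable functions of one variable are piecewise $C^3$.

## 5. Proofs

We use standard facts of semialgebraic geometry [17]. Semialgebraic sets have finite analytic stratifications. Semialgebraic maps have semialgebraic sections over their images, and are analytic on a dense open part of each stratum. They do not increase dimension, and they preserve it when their fibres are finite. We also use two published results.

**(P) Puiseux theorem with parameters [18].** If $F$ is a bounded semialgebraic map on $U\times(0,1)$, with $U$ nonempty and open, then for some nonempty open $U'\subset U$ and integer $q\ge1$, the map $F(s,\tau^q)$ extends analytically to a neighbourhood of $U'\times\{0\}$.

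**(DK) Effective gradient inequality [19].** If a real polynomial $F$ of degree at most $d\ge2$ in $N$ variables satisfies $F(0)=0$ and $\nabla F(0)=0$, then $|F|^{1-1/\kappa}\le C\|\nabla F\|$ near $0$, where $\kappa=d(3d-3)^{N-1}$.

**Lemma 1.** *Almost every input family is regular. This remains true if the last coordinate of every input is a fixed nonzero number.*

**Proof.** In (7), the dimension $k$ of $V$ lies between $1$ and $p-1$. Fix $k$ and a nonempty $B$. The point $[\omega]$ lies on the projective hypersurface $\sum_{i\in B}\omega_i^4=0$, of dimension $p-2$. Given $\omega$, the space $V$ contains a prescribed line and lies in a prescribed hyperplane. Such spaces form a family of dimension $(k-1)(p-1-k)$.

The sum of these dimensions is $k(p-k)-1$. Hence the spaces admitting (7) lie in a proper algebraic subset of the Grassmannian. Their bases therefore annihilate a nonzero polynomial that is homogeneous in each basis vector. Its real zero set is null. By homogeneity, it remains a nonzero polynomial after the last coordinates are fixed. Take the finite union over $B$ and over subsets of the inputs. ∎

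In Lemmas 2–4, we assume that **either $\gamma=0$, or $\gamma>0$ and the inputs are regular**. This hypothesis passes to subsets of the samples.

**Lemma 2.** *Let $S\subset\{1,\dots,L\}$, $t\in\mathbb R^S$ and $b\in\mathbb R^p$. Only finitely many $c\in\mathbb R^p$ satisfy*

$$c+b+\sum_{l\in S}\frac{t_lx^l}{y\cdot x^l}=0,\qquad y=\psi_\gamma(c),\qquad y\cdot x^l\ne0\quad(l\in S). \tag{10}$$

**Proof.** By (10), $y$ determines $c$, so it suffices to count the vectors $y$. We split them into finitely many classes and bound the complex solutions of the equations for each class. A bounded constructible subset of $\mathbb C^k$ is finite, because by Chevalley's theorem each coordinate projection is finite or cofinite.

Let $\gamma=0$. Fix the support $A$ of $y$ and its signs. The components of (10) in $A$ read
$$2\lambda_1y_A+b'+\sum_{l\in S}\frac{t_lx_A^l}{y_A\cdot x_A^l}=0$$
with a fixed vector $b'$. For a complex solution, take the dot product with $\bar y_A$. Since $x^l$ is real, $|\bar y_A\cdot x_A^l|=|y_A\cdot x_A^l|$. Thus
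$$2\lambda_1\|y_A\|^2\le\|b'\|\|y_A\|+\sum_l|t_l|,$$
which is the required bound.

Let $\gamma>0$. Fix $B=\{i:|y_i|<\gamma\}$ and the signs of $y$ on the complement $A$. Then $c=q(y)$, where
$$q_i(y)=2\lambda_1y_i\pm\lambda_2\quad(i\in A),\qquad q_i(y)=\Big(2\lambda_1+\frac{3\lambda_2}{2\gamma}\Big)y_i-\frac{\lambda_2y_i^3}{2\gamma^3}\quad(i\in B).$$
Suppose the resulting system has a sequence of complex solutions with $\|y\|\to\infty$. Along a subsequence, each $|y\cdot x^l|$ with $l\in S$ is bounded or tends to infinity. Let $V$ be the complex span of the inputs for which it is bounded. By (10), $\operatorname{dist}(q(y),V)=O(1)$.

In particular, $y_A$ is within bounded distance of the projection of $V$ to $\mathbb C^A$. A fixed linear right inverse of that projection gives $e\in V$ with $e_A=y_A+O(1)$ and $\|e\|=O(1+\|y_A\|)$. Since $\bar e\in V$, we have $\bar e\cdot y=O(\|e\|)$. Expanding this product gives
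$$\|y_A\|^2=O\big((1+\|y_A\|)(1+\|y_B\|)\big).$$
Therefore $\|y_A\|=O(1+\|y_B\|)$ and $\|y_B\|\to\infty$.

Along a further subsequence, $y/\|y_B\|\to\omega$ with $\omega_B\ne0$ and $\omega\cdot V=0$. Dividing $q(y)$ by $\|y_B\|^3$ gives $\omega_B^3\in V$. This contradicts regularity. ∎

Introduce multipliers $a\in\mathbb R^L$ and the semialgebraic map
$$G(c,a)=c+\sum_{l=1}^La_l\nabla\Theta_l(\psi_\gamma(c)).$$
It involves neither $g$ nor $O$. Let $Z=G^{-1}(0)$, and let $Z_{\rm bad}$ consist of the points of $Z$ at which $c$ is tied or $G'$ is not surjective.

**Lemma 3.** $\dim Z_{\rm bad}<L$.

**Proof.** Write $w=\psi_\gamma(c)$. Partition $Z_{\rm bad}$ according to which $u_{jl}$ vanish and, if $\gamma=0$, according to the signs in $\{-,0,+\}$ of all $c_{ji}\pm\lambda_2$. Suppose that a piece $M$ has dimension at least $L$.

*Step 1: separating the units.* On $M$, let $S_0$, $S_1$ and $S_2$ be the sets of samples for which no factor, exactly one factor, and at least two factors of $\Theta_l$ vanish. Let $S_{1j}\subset S_1$ consist of those whose vanishing factor is $u_{jl}$. Put
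$$t_l=a_l\prod_{j:\,u_{jl}\ne0}u_{jl}.$$
On $M$, the equation $G=0$ becomes

$$c_j+\sum_{l\in S_0}\frac{t_lx^l}{u_{jl}}+\sum_{l\in S_{1j}}t_lx^l=0,\qquad j=1,\dots,n. \tag{11}$$

By Lemma 2, each value of $t_{S_0\cup S_1}$ permits only finitely many $c$. Also, $(c,t)$ determines $a$. Thus $t:M\to\mathbb R^L$ has finite fibres, so its image has dimension $L$. It has a $C^1$ semialgebraic section $t\mapsto(c(t),a(t))$ over an open box $U$. By continuity and finiteness, $c(t)$ is independent of $t_{S_2}$.

*Step 2: excluding ties.* Write (11) as $c_j=-\sum_{l\in S_0\cup S_{1j}}b_{jl}x^l$, where $b_{jl}=t_l/u_{jl}$ on $S_0$ and $b_{jl}=t_l$ on $S_{1j}$. The vector $b_j$ determines $c_j$, then $w_j$, and then $t_{S_0\cup S_{1j}}$, all semialgebraically. Hence $b_j(U)$ has full dimension in $\mathbb R^{S_0\cup S_{1j}}$.

A tie would make the linear form $c_{ji}$ in $b_j$ equal to a nonzero constant on this set, which is impossible. So $M$ has no ties.

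*Step 3: invertibility for each unit.* Call a coordinate *active* if $\psi_\gamma'(c_{ji})>0$. All coordinates are active when $\gamma>0$. When $\gamma=0$, the inactive weights vanish on $M$. In this step, fix $j$ and restrict all vectors to the active coordinates of unit $j$. Set
$$Q_j=\operatorname{diag}\big(h_\gamma''(w_{ji})\big)\succ0,\qquad H_j=Q_j-\sum_{l\in S_0}\frac{t_l}{u_{jl}^2}\,x^l(x^l)^T.$$
Differentiating (11) along the section gives

$$H_j\,\partial_{t_l}w_j=-x^l/u_{jl}\quad(l\in S_0),\qquad H_j\,\partial_{t_l}w_j=-x^l\quad(l\in S_{1j}). \tag{12}$$

If $H_jv=0$, symmetry and (12) give $v\cdot x^l=0$ for all $l\in S_0$. Then $Q_jv=0$, so $v=0$. Thus $H_j$ is invertible.

Next let $l\in S_{1j}$ and $v=H_j^{-1}x^l$. Differentiating $u_{jl}\equiv0$ and using (12), we get $v\cdot x^k=0$ for $k\in S_0\cup\{l\}$. Hence $Q_jv=x^l$ and $v\cdot Q_jv=0$. So $x^l$ vanishes on the active coordinates of unit $j$. Consequently, for every $l\in S_1$, the active block of $\nabla^2\Theta_l$ is zero.

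*Step 4: surjectivity.* Define
$$W=\sum_la_l\nabla^2\Theta_l-\sum_{l\in S_0}\frac{a_l}{\Theta_l}\nabla\Theta_l\nabla\Theta_l^T.$$
Since $\partial_cG=I+\sum_la_l\nabla^2\Theta_l\,\Psi$ and $\partial_{a_l}G=\nabla\Theta_l$, the range of $G'$ contains that of $I+W\Psi$.

A sample $l\in S_0$ contributes $t_l\nabla^2\log|\Theta_l|$ to $W$. This matrix is block diagonal, with blocks $-t_lx^l(x^l)^T/u_{jl}^2$. By Step 3, $I+W\Psi$ is therefore invertible exactly when
$$\operatorname{diag}(H_1,\dots,H_n)+\sum_{l\in S_2}a_l(\nabla^2\Theta_l)_{\rm active}$$
is invertible.

Fix $t_{S_0\cup S_1}$ and vary $t_{S_2}$. Then $w$ and the $H_j$ stay fixed, while $a_{S_2}$ ranges over an open set. The determinant of the last matrix is a polynomial in $a_{S_2}$ that is nonzero at $0$. Hence $G'$ is surjective at some untied point of $M$, a contradiction. ∎

**Lemma 4.** *Under Assumption 1, for almost every $O$, every zero of $\Phi_\gamma$ is untied and has an invertible Jacobian.*

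**Proof.** For $S\subset\{1,\dots,L\}$, form $\Phi^S$, $G^S$ and $Z^S$ using only the samples in $S$. Call a zero of $\Phi^S$ *responsive* if $g'(\Theta_l)\ne0$ for all $l\in S$. Where these derivatives are nonzero, define
$$T_l(c,a)=g(\Theta_l)-\frac{a_l}{g'(\Theta_l)},\qquad l\in S,$$
with $\Theta_l=\Theta_l(\psi_\gamma(c))$. This map is locally Lipschitz, and it is $C^1$ at untied points. Responsive zeros correspond to points of $Z^S$ with $T=O_S$.

By Lemma 3, $T(Z^S_{\rm bad})$ is null. The rest of $Z^S$ is a $C^1$ manifold of dimension $|S|$, so the critical values of $T$ on it are null by Sard's theorem in equal dimensions. Fix $O_S$ outside both sets.

At each responsive zero, $(G^S,T)'$ is now invertible. The Schur complement of its invertible block $\partial_aT$ is $(\Phi^S)'$. Thus responsive zeros are untied and nondegenerate, and in particular countable. For $S=\varnothing$, this is immediate from $\Phi^S(c)=c$.

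Let $c$ be a zero of $\Phi_\gamma$ with $\{l:g'(\Theta_l)\ne0\}=S$. It is one of these countably many responsive zeros, which do not depend on the targets outside $S$. Moreover,
$$\Phi_\gamma'(c)=(\Phi^S)'(c)+\sum_{l\notin S}\big(g(\Theta_l)-O^l\big)g''(\Theta_l)\nabla\Theta_l\nabla\Theta_l^T\,\Psi.$$
The determinant is a polynomial in $(O^l)_{l\notin S}$ that is nonzero at $O^l=g(\Theta_l)$. It therefore vanishes only on a null set.

The set of $O$ admitting a tied or degenerate zero of type $S$ is measurable, being the projection of a $\sigma$-compact set. By Fubini's theorem it is null. Take the union over $S$. ∎

The next lemma needs no condition on the inputs. Its proof adapts the wing argument used in stratification theory; compare [20]. Fix $\gamma>0$, write $\Theta=(\Theta_1,\dots,\Theta_L)$, and put
$$v(w,a)=\nabla R_\gamma(w)+\sum_la_l\nabla\Theta_l(w),\qquad \Lambda=\{(\Theta(w),a):v(w,a)=0\}\subset\mathbb R^{2L}.$$
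Stratify $\Lambda$, and let $\Lambda_0$ be the union of its strata of dimension $L$.

**Lemma 5.** *We have $\dim\Lambda\le L$. There is a semialgebraic set $\Lambda'\supset\Lambda\setminus\Lambda_0$ of dimension less than $L$ such that, whenever $v(w^*,a^*)=0$ and $(\Theta(w^*),a^*)\notin\Lambda'$,*

$$\operatorname{dist}\big((\Theta(w),a),\Lambda\big)\le C\|v(w,a)\| \tag{13}$$

*for some $C$ and all $(w,a)$ near $(w^*,a^*)$.*

**Proof.** Consider the symplectic form $\Omega((z,a),(z',a'))=a\cdot z'-a'\cdot z$. If $(w,a)$ depends differentiably on $s$ and $\tau$, and $\zeta=(\Theta(w),a)$, then symmetry of $\partial_wv$ gives

$$\Omega(\partial_\tau\zeta,\partial_s\zeta)=\partial_\tau v\cdot\partial_sw-\partial_sv\cdot\partial_\tau w. \tag{14}$$

On a dense open part of each stratum of $\Lambda$, choose $w$ smoothly with $v=0$. By (14) and continuity, $\Omega$ vanishes on every tangent space of the stratum. Hence $\dim\Lambda\le L$, the set $\Lambda_0$ is open in $\Lambda$, and each tangent space of $\Lambda_0$ equals its own $\Omega$-orthogonal complement.

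The points of $\Lambda_0$ at which (13) fails for some $w^*$ form a semialgebraic set. Suppose it has dimension $L$. By semialgebraic choice, it contains a nonempty open semialgebraic $U\subset\Lambda_0$ on which the witnesses $w^*$ can be chosen with $\|w^*\|<M_0$ for a fixed $M_0$.

For $\xi\in U$, let $\beta(\xi)$ be the infimum of $1$ and all numbers
$$\|\zeta-\xi\|+\frac{\|v(w,a)\|}{\|\zeta-\xi\|},$$
where $\|w\|\le M_0$, $\zeta=(\Theta(w),a)$ and $0\ne\zeta-\xi\perp T_\xi\Lambda_0$.

At each $\xi^*\in U$, failure of (13) gives $\zeta_k\to\xi^*$ with $\|v_k\|<\operatorname{dist}(\zeta_k,\Lambda)/k$. For large $k$, these points have nearest points $\xi_k\in U$ in $\Lambda$, with $\xi_k\to\xi^*$ and $\beta(\xi_k)\to0$. The semialgebraic function $\beta$ is continuous on a dense open subset of $U$, so it vanishes there.

Take an analytic semialgebraic chart $\xi(s)$ in that subset. Semialgebraic choice gives a bounded map $(w,a)(s,\varepsilon)$, for $0<\varepsilon<1$, with $\zeta-\xi(s)$ normal to $\Lambda_0$ at $\xi(s)$ and
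$$0<\|\zeta-\xi(s)\|<\varepsilon,\qquad \|v\|\le\varepsilon\|\zeta-\xi(s)\|.$$
Apply (P) to $(w,\zeta,v)$ and substitute $\varepsilon=\tau^q$. On a smaller chart we obtain convergent expansions
$$\zeta=\xi(s)+\tau^k\nu(s)+O(\tau^{k+1}),\qquad v=O(\tau^{k+1}),$$
where $k\ge1$ and $\nu(s)$ is a nonzero normal vector.

For each coordinate $s_i$, the right side of (14) is $O(\tau^k)$. The left side is $k\tau^{k-1}\Omega(\nu,\partial_{s_i}\xi)+O(\tau^k)$. Thus $\nu$ is $\Omega$-orthogonal to the tangent space, and hence is tangent. This contradicts its being a nonzero normal vector. ∎

The last lemma is the standard Łojasiewicz argument [6, 7].

**Lemma 6.** *Suppose Theorem 1(I) holds, $w^*$ is an accumulation point of $\{w^m\}$, and for some $\kappa\ge2$,*

$$|E(w)-E(w^*)|^{1-1/\kappa}\le C\|\nabla E(w)\|\quad\text{near }w^*. \tag{15}$$

*Then the sequence has finite length and converges to $w^*$. If $\kappa>2$, then (9) holds. If $w^*$ is stationary and all its Hessian eigenvalues have modulus at least $\mu>0$, then (15) holds with $\kappa=2$, and (8) follows.*

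**Proof.** The numbers $e_m=E(w^m)-E(w^*)$ decrease to zero. If one vanishes, the sequence is eventually constant. Otherwise, while $w^m$ lies in the neighbourhood of (15), concavity gives
$$e_m^{1/\kappa}-e_{m+1}^{1/\kappa}\ge\frac\sigma\kappa e_m^{1/\kappa-1}\|\nabla E(w^m)\|^2\ge\frac{\sigma}{\kappa C\eta}\|w^{m+1}-w^m\|.$$
Sum from an index where $\|w^m-w^*\|$ and $e_m$ are small. The sequence never leaves the neighbourhood, and its remaining length is $O(e_m^{1/\kappa})$.

Also, $e_{m+1}\le e_m-\sigma C^{-2}e_m^{2-2/\kappa}$. For $\kappa>2$, convexity shows that $e_m^{2/\kappa-1}$ increases by at least a fixed positive amount at each late step. This proves (9).

In the nondegenerate case, let $H=\nabla^2E(w^*)$. Since $|y^THy|\le\|Hy\|^2/\mu$, Taylor's formula gives $|E(w)-E(w^*)|\le\|\nabla E(w)\|^2/\mu$ near $w^*$. Thus eventually $e_{m+1}\le(1-\mu\sigma)e_m$, which proves (8). ∎

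**Proof of (I) of Theorem 1.** Since $0\le f_\gamma(t)-f_\gamma(0)\le|t|$, the set $\{E\le E(w^0)\}$ lies in $\|w\|\le r$. On this ball, $\|\nabla^2E\|\le K$.

Let $w$ belong to the sublevel set, with $\nabla E(w)\ne0$. Let $\tau\in(0,\eta]$ be maximal such that $E(w-s\nabla E(w))\le E(w)$ for $0\le s\le\tau$. Taylor's formula gives
$$E(w-\tau\nabla E(w))\le E(w)-\tau(1-\tau K/2)\|\nabla E(w)\|^2<E(w).$$
By continuity, $\tau=\eta$. Induction proves (I). ∎

**Proof of (II) and (III) of Theorem 1.** The errors are nonincreasing and nonnegative, which gives (II). Summing (I) gives (III). In particular, accumulation points exist and are stationary. ∎

**Proof of (IV) of Theorem 1.** By Lemma 4 and (6), for almost every $O$ all stationary points are nondegenerate. Only finitely many lie in $\|w\|\le r$. Let $\mu$ be the least modulus of their Hessian eigenvalues. Lemma 6 gives convergence and (8).

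The last assertion follows the argument of [15]. If $\eta<1/K$, the map $w\mapsto w-\eta\nabla E(w)$ is a local $C^1$ diffeomorphism near the ball. A stationary point with a negative Hessian eigenvalue is a hyperbolic fixed point with an unstable direction. By the stable manifold theorem [16], the points whose forward orbits remain near it lie on a $C^1$ manifold of dimension less than $N$. Preimages of null sets under a local diffeomorphism are null. Hence the initial values attracted to such points form a null set. ∎

**Proof of (V) of Theorem 1.** Define the $C^1$ map $T:\mathbb R^{2L}\to\mathbb R^L$ by $T_l(z,a)=g(z_l)-a_l/g'(z_l)$. Exclude the targets in $T(\Lambda')$ and the critical values of $T|_{\Lambda_0}$. Both sets are null. Put
$$a_l(w)=\big(g(\Theta_l(w))-O^l\big)g'(\Theta_l(w)),\qquad \zeta(w)=(\Theta(w),a(w)).$$
For every $w$, we have $T(\zeta(w))=O$ and $v(w,a(w))=\nabla E(w)$.

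Let $w^*$ be stationary. Then $\xi^*=\zeta(w^*)\in\Lambda_0\setminus\Lambda'$, and $T|_{\Lambda_0}$ is a local diffeomorphism at $\xi^*$. For $w$ near $w^*$, let $\xi$ be a nearest point of $\Lambda$ to $\zeta(w)$. With $C$ denoting varying constants,
$$\|\xi-\xi^*\|\le C\|T(\xi)-O\|=C\|T(\xi)-T(\zeta(w))\|\le C\|\xi-\zeta(w)\|.$$
Combining this with (13) gives

$$\|\Theta(w)-\Theta(w^*)\|\le C\|\nabla E(w)\|. \tag{16}$$

Consider the piecewise polynomial $F=R_\gamma+a(w^*)\cdot\Theta$. Expanding the data term in the variables $\Theta_l$ and using (16), we obtain

$$\|\nabla F(w)\|\le C\|\nabla E(w)\|,\qquad |E(w)-E(w^*)|\le|F(w)-F(w^*)|+C\|\nabla E(w)\|^2. \tag{17}$$

For each choice of signs, substitute $w_{ji}=w^*_{ji}\pm y_{ji}^2$. Near $y=0$, the function $F(w)-F(w^*)$ becomes a single polynomial of degree at most $d=2\max\{n,4\}$, with zero value and gradient at $0$. Its gradient in $y$ has norm at most $C\|\nabla F(w)\|$. These finitely many substitutions cover a neighbourhood of $w^*$, so (DK) gives
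$$|F(w)-F(w^*)|^{1-1/\kappa}\le C\|\nabla F(w)\|.$$
Since $2(1-1/\kappa)\ge1$, (17) now implies (15). Apply Lemma 6 at an accumulation point. ∎

**Proof of Theorem 2.** Take $O$ outside the null set of Lemma 4 for $\gamma=0$.

We first compare $\psi_\gamma$ with $\psi_0$. They agree when $|c|\ge\lambda_2+2\lambda_1\gamma$, and $|\psi_\gamma-\psi_0|\le\gamma$ everywhere. If $|c|\le\beta\lambda_2$ with $\beta<1$, then $\tau=\psi_\gamma(c)/\gamma\in(-1,1)$ satisfies $|\tau|\le|3\tau-\tau^3|/2\le\beta$. Therefore

$$|\psi_\gamma(c)|\le\beta\gamma,\qquad 0<\psi_\gamma'(c)\le\frac{2\gamma}{3\lambda_2(1-\beta^2)}. \tag{18}$$

It follows that $\Phi_\gamma-\Phi_0=O(\gamma)$ on compact sets. It also follows that $\Phi_\gamma'\to\Phi_0'$ uniformly on compact sets avoiding $|c_{ji}|=\lambda_2$.

Let $\gamma\le1$, and let $w$ be a stationary point of $E_\gamma$ with $\|w\|\le r$. Then $c=h_\gamma'(w)$ lies in the fixed ball $\|c\|\le2\lambda_1r+\lambda_2\sqrt N$, and $\Phi_0(c)=O(\gamma)$. By Lemma 4, $\Phi_0$ has finitely many zeros in this ball, all untied and nondegenerate. For small $\gamma$, compactness and the inverse function theorem give such a zero $\hat c$ with $\|c-\hat c\|=O(\gamma)$, uniformly in $w$. Thus $\hat w=\psi_0(\hat c)$ is stationary for $E_0$, and $\|w-\hat w\|\le C_0\gamma$.

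*Statement (I).* For small $\gamma$, the matrices $\Phi_\gamma'(c)$ have uniformly bounded inverses. By (6),
$$\nabla^2E_\gamma(w)^{-1}=\Psi\,\Phi_\gamma'(c)^{-1},\qquad\|\Psi\|\le1/(2\lambda_1).$$
This gives $\mu$ independent of $\gamma$, and finiteness follows by compactness. Lemma 6 gives convergence and (8).

*Statement (II).* Take $w=w^*$. If $\hat w_{ji}=0$, then $|\hat c_{ji}|<\lambda_2$, and (18) gives $|w^*_{ji}|<\gamma$ for small $\gamma$. Otherwise, $|w^*_{ji}|\ge|\hat w_{ji}|-C_0\gamma>\gamma$ for small $\gamma$. Both strict inequalities pass to $w^m$ for large $m$.

*Statement (III).* As in Theorem 1(IV), $\nabla^2E_\gamma(w^*)\succeq\mu I$ for almost every $w^0$. On the support $A$ of $\hat w$, its principal block is $2\lambda_1I+\nabla^2D(w^*)_{AA}$. After decreasing $\gamma_0$, we therefore have $2\lambda_1I+\nabla^2D(\hat w)_{AA}\succeq\mu I/2$. For small $y$,
$$E_0(\hat w+y)-E_0(\hat w)\ge\sum_{(j,i)\notin A}(\lambda_2-|\hat c_{ji}|)|y_{ji}|+\tfrac12y^T\big(2\lambda_1I+\nabla^2D(\hat w)\big)y+o(\|y\|^2).$$
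The first sum has positive coefficients and absorbs the quadratic terms involving coordinates outside $A$. Hence the right side is positive for small $y\ne0$. ∎

**Proof of Theorem 3.** Nonconvergent gradient trajectories of general smooth functions are classical [6, 16]. Here we need an exact discrete orbit for an error of the form (3). Throughout, "uniform" means independent of $\eta\in(0,1]$.

*Step 1: the orbit.* For a function $b$ on $[3,\infty)$, write
$$\Delta b(t)=\frac{b(t+\eta)-b(t)}\eta=\int_0^1b'(t+s\eta)\,ds.$$
Define
$$y_0(t)=\tfrac12\sin\log t,\qquad y_1(t)=\frac1{\log t},\qquad y_2=y_1+t^{-1/2},\qquad y_3=y_1-t^{1/2}\Delta y_0.$$
The cubic $Q(y)=y_0(y_2-y_1)(y_3-y_1)$ satisfies $\partial_0Q(y(t))=-\Delta y_0(t)$. For $k=1,2,3$, put
$$b_k(t)=-\Delta y_k(t)-\partial_kQ(y(t)).$$

For every $i\ge0$, the $i$-th derivatives of $b_k$ and $y_k-y_1$ are uniformly $O(t^{-1/2-i})$. After substituting $t=e^{1/s}$, their $i$-th derivatives in $s$ are uniformly $O(s^{-2i}e^{-1/(2s)})$. They thus extend smoothly by zero to $s\le0$.

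Consequently, $Y_k(s)=s+(y_k-y_1)(e^{1/s})$ has a smooth inverse on a fixed interval $[-\varepsilon,\varepsilon]$, with $\varepsilon<1$ and uniform bounds on all derivatives. Define $\varphi_k$ on this interval by
$$\varphi_k(0)=0,\qquad\varphi_k'(Y_k(s))=b_k(e^{1/s}),$$
using the extensions by zero. On the box $\mathcal B=[-1,1]\times[-\varepsilon,\varepsilon]^3$, let $U(y)=Q(y)+\sum_{k=1}^3\varphi_k(y_k)$. For a uniform $t_0$ and all $t\ge t_0$, we have $y(t)\in\frac12\mathcal B$ and

$$y(t+\eta)=y(t)-\eta\nabla U(y(t)). \tag{19}$$

The sequence $y(t_0+m\eta)$ accumulates exactly on $[-\frac12,\frac12]\times\{0\}^3$.

*Step 2: the inputs.* Put $u=y+(\gamma+2)(1,1,1,1)$. For $y\in\mathcal B$, all coordinates of $u$ exceed $\gamma$, so $\sum_ih_\gamma(u_i)$ is a quadratic polynomial.

The powers $(u\cdot e)^k$, with $e$ ranging over an open set, span the homogeneous polynomials of degree $k$. Choose sufficiently many generic vectors with positive entries, and add the three coordinate vectors corresponding to $y_1,y_2,y_3$. Denoting all these vectors by $e^l$, we can write

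$$n\Big(U(y)-\sum_ih_\gamma(u_i)\Big)=\sum_l\chi_l(u\cdot e^l)+\text{constant}. \tag{20}$$

Here $\chi_l$ is smooth, with uniform derivative bounds, on the compact interval $J_l=\{u\cdot e^l:y\in\mathcal B\}\subset(0,\infty)$.

The vectors $e^l$ may be taken regular. Indeed, if a coordinate vector is among the generators of $V$ in (7), the corresponding coordinate of $\omega$ vanishes. Deleting these coordinates reduces the question to Lemma 1 for the generic vectors.

Replace each $\chi_l(s)$ by the two terms $\chi_l(s)+M_1s+M_2$ and $-M_1s+M_2$, with large uniform constants $M_1,M_2$. We may then assume that $\chi_l\ge1$ and $|\chi_l'|\ge1$ in (20). Choose $s_l>0$ so that the intervals $I_l=\{(s_ls)^n:s\in J_l\}$ are disjoint, and put $x^l=s_le^l$. These inputs are regular and independent of $\eta$.

*Step 3: the activation and targets.* On $I_l$, define
$$g_l(z)=\operatorname{sign}(\chi_l')\sqrt{2\chi_l(z^{1/n}/s_l)}.$$
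Then $g_l'>0$. Let $I_l'$ be the image of $\frac34\mathcal B$ under $y\mapsto(u\cdot x^l)^n$. Fix smooth cutoffs $0\le\beta_l\le1$, supported inside $I_l$ and equal to $1$ on $I_l'$. Define
$$g(0)=0,\qquad g'(z)=\sum_l\beta_l(z)g_l'(z)+\Big(1-\sum_l\beta_l(z)\Big)e^{-z^2}.$$
Let $O^l$ be the constant value of $g-g_l$ on $I_l'$.

The function $g$ is smooth, $g'>0$, and $g,g',g''$ and the targets are uniformly bounded. By (20),
$$E(u,\dots,u)=nU(y)+\text{constant}\qquad(y\in\tfrac34\mathcal B).$$
Symmetry among the summation units gives $\nabla_{w_j}E(u,\dots,u)=\nabla U(y)$. If all units start at $y(t_0)+(\gamma+2)(1,1,1,1)$, then each follows the translated orbit (19).

These initial values have a uniform bound $\rho$. Hence $r$ and $K$ are uniformly bounded, and $\eta<1/K$ for all sufficiently small $\eta$. ∎

## 6. Conclusions

For almost every training set, the boundedness and finiteness hypotheses of [1] can be proved for every $C^2$ activation, and BGSENR converges linearly. For arbitrary inputs and almost all targets, small smoothing gives linear convergence and exact support identification. For arbitrary inputs and smoothing, an activation with nonvanishing derivative gives, for almost all targets, a polynomial rate whose exponent is independent of the activation and the sample size. Theorem 3 shows that some targets must be excluded.

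One case is not settled here: nonregular inputs, combined with an activation whose derivative has zeros and a smoothing parameter that is not small. We also do not claim that the exponent in (9) is optimal.
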